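# Exact Implicit Regularization via Weight Normalization: From Benign Landscapes to Minimum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on the square loss of a nonlinear model need not find an interpolant of minimum norm, even from infinitesimal initialization. We show that weight normalization changes this when the learning rate of the magnitude decays like $\eta/t$. Consider any twice continuously differentiable subanalytic model whose loss has a benign landscape on spheres, and initialize at random with norm below that of the smallest interpolant. With probability tending to one as $\eta\to0$, the flow converges to the set of global minimum norm interpolants, with no residual bias. In particular, weight-normalized matrix factorization minimizes the nuclear norm for every measurement operator, without commutativity, restricted isometry or small initialization. For arbitrary networks, including deep ReLU networks, the same exact convergence holds below the first spurious critical value of the loss. The schedule is essential: every other power law, including a constant rate, fails on a $3\times3$ matrix problem, however small $\eta$ is.

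***Keywords —*** implicit regularization, weight normalization, gradient flow, matrix factorization, nuclear norm minimization, tame geometry

## 1 Introduction

An overparameterized model fits its training data in many ways, and the training algorithm decides which fit is returned. A natural hope is that gradient methods return a fit of minimum norm. For homogeneous classifiers with exponential-type losses, this holds in the sense of first-order optimality [15]. For the square loss it fails: the bias of gradient flow on even a single ReLU neuron is not described by any nontrivial regularizer [23].

The standard test case is matrix factorization, where minimum parameter norm means minimum nuclear norm. Gunasekar et al. [7] conjectured that gradient flow from infinitesimal initialization minimizes the nuclear norm, and proved a version of this for commuting measurements. Low-rank recovery from small initialization holds under the restricted isometry property (RIP) [13, 22], but the conjecture itself is false [14]; see also [18].

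Weight normalization (WN) [19] writes the parameter vector as $x=r\,u/\|u\|$ and trains the magnitude $r$ and the direction $u$ separately. Wu et al. [26] showed that it steers linear least squares close to the minimum $\ell_2$-norm solution. Chou, Rauhut and Ward [4] treated diagonal linear networks. They proved that a small constant learning rate for $r$ acts like an exponentially small initialization, which gives approximate $\ell_1$-minimization from initializations of order one.

Both analyses rest on conserved quantities that are special to these models. The authors of [4] asked whether the effect persists in other settings, whether it extends to ReLU networks, and whether a time-dependent rate can outperform a constant one.

### 1.1 Our contribution and related work

We give the magnitude the *harmonic* learning rate $\eta/t$ and prove the following principle.

> *Under weight normalization, a benign landscape for the norm-constrained problem implies exact implicit regularization.*

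This is Theorem 2.2. It needs no conserved quantity, convexity or homogeneity. Theorem 2.3 deduces that the conclusion conjectured in [7] holds under WN for all measurements. Theorem 2.4 is a version for networks that are neither smooth nor benign. Theorem 2.5 shows that the constant-rate result of [4] does not extend to matrices.

Among other analyses of WN, Vega et al. [24] describe it as a time-warped mirror flow for losses that are convex in the normalized variable. Wei et al. [25] prove linear convergence of a Stiefel-manifold variant for matrix sensing under RIP. Without normalization, Stéphanovitch and Stromme [21] obtain approximate recovery from large initialization by adding label noise, for Gaussian measurements. To our knowledge, exact nuclear norm minimization for arbitrary measurements was not known for gradient flow on an unpenalized factorized square loss, with or without normalization.

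We borrow several tools. Lemma 3.2 is the talweg estimate of Kurdyka and D'Acunto [5, 10]. Lemma 3.3 is in the spirit of the strict Thom condition [11]. Lemma 3.5 quantifies saddle avoidance [12] by a two-trajectory argument as in [9]. The landscape computations in Section 3.5 follow [1, 2, 3, 8]. The mechanism in Theorem 2.5 is delayed loss of stability [16].

### 1.2 Formulation

Let $f:\mathbb R^N\to\mathbb R^M$, $N\ge2$, map parameters to predictions on the training set. Throughout, $f$ is locally Lipschitz and its restriction to each closed ball is globally subanalytic. This covers finite networks built from piecewise polynomial or real analytic operations, such as ReLU, tanh and softmax.

Let $b\neq f(0)$ lie in the range of $f$, and put
$$\mathcal L(x)=\tfrac12\|f(x)-b\|^2,\qquad r_*=\min_{f(x)=b}\|x\|,\qquad B=\{x:0<\|x\|<r_*\}.$$
Let $\mathcal X_*$ be the set of interpolants of norm $r_*$.

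As in [4], we run gradient flow on $\mathcal L(ru/\|u\|)$ with rate $\eta_r$ for $r$ and rate $1$ for $u$. Time starts at $t=1$, with $r(1)=\|x_0\|$ and $u(1)=x_0/\|x_0\|$. Then $\|u\|\equiv1$, $x=ru$, and
$$\dot r=-\eta_r\langle v,u\rangle,\qquad \dot u=-r(I-uu^\top)v,\qquad v=\nabla\mathcal L(x).\tag{1.1}$$
If $f$ is not differentiable, a solution is any locally absolutely continuous curve satisfying (1.1) almost everywhere with $v(t)$ in the Clarke subdifferential $\partial\mathcal L(x(t))$. Except in Theorem 2.5, we take
$$\eta_r(t)=\eta/t,\qquad 0<\eta\le1 .$$
We call a solution **exact** if it remains in $B$ for all time and $\operatorname{dist}(x(t),\mathcal X_*)\to0$.

### 1.3 Notation and outline

The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|\cdot\|_*$ is the nuclear norm. The unit sphere is $\mathbb S$, and $\Omega_a=\{a\le\|x\|\le r_*\}$ for $a>0$. For $u\in\mathbb S$ we write $F(r,u)=\mathcal L(ru)$, and $\nabla_u$ is the gradient on $\mathbb S$. At $x=ru$ we set
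$$g=\min_{v\in\partial\mathcal L(x)}r\|(I-uu^\top)v\| .$$
This function is lower semicontinuous, and equals $\|\nabla_uF\|$ if $f$ is $C^1$. Positive constants $c,C$ may change from line to line and never depend on $\eta$.

Section 2 contains the theorems and Section 3 their proofs. Section 4 lists open questions. Three geometric lemmas are proved in Appendix A.

## 2 Main Results

A point $x\ne0$ is a *second-order point* if, for some $\mu\in\mathbb R$,
$$\nabla\mathcal L(x)=-\mu x,\qquad \langle\Delta,\nabla^2\mathcal L(x)\Delta\rangle+\mu\|\Delta\|^2\ge0\quad\text{for all }\Delta\perp x.\tag{2.1}$$
These are the usual necessary conditions for $x$ to minimize $\mathcal L$ on its own sphere.

**Definition 2.1 (Benign loss).** The loss is *benign* if every second-order point with $\|x\|\le r_*$ and $\mathcal L(x)>0$ satisfies $\|x\|<r_*$ and $\mu>0$.

Thus all second-order points on the sphere of radius $r_*$ interpolate, and at those on smaller spheres the loss decreases outward.

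**Theorem 2.2 (Exact implicit regularization).** *Let $f$ be $C^2$ and let $\mathcal L$ be benign. Then the Lebesgue measure of the set of $x_0\in B$ whose solution is not exact tends to zero as $\eta\to0$.*

*Proof.* See Section 3.4. ∎

So if $x_0$ has any density on $B$, the solution is exact with probability tending to one. We next apply this to factorized models, with a linear measurement map $\mathcal A$ into $\mathbb R^M$ and $b\neq 0$.

**Theorem 2.3 (Nuclear norm minimization).** *In each of the following cases, assume that the convex problem is feasible.*

1. *The model is $f=\mathcal A(P_1Q_1^\top,\dots,P_JQ_J^\top)$, where $P_j\in\mathbb R^{n_j\times k_j}$, $Q_j\in\mathbb R^{n'_j\times k_j}$, $k_j\ge\min(n_j,n_j')$, and $\mathcal A$ is arbitrary. The problem is*
$$\min\ \textstyle\sum_j\|X_j\|_*\quad\text{subject to }\mathcal A(X_1,\dots,X_J)=b.$$
2. *The model is $f=\mathcal A(WW^\top)$ with $W\in\mathbb R^{n\times k}$. Either $k\ge n$ and $\mathcal A$ is arbitrary, or $k(k+1)/2>M$ and $\mathcal A$ lies outside a null set that does not depend on $b$. The problem is*
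$$\min\ \|X\|_*\quad\text{subject to }\mathcal A(X)=b,\ X\succeq0.$$

*Then $\mathcal L$ is benign. If $x_0$ has a density on $B$, then with probability tending to one as $\eta\to0$, the products converge as $t\to\infty$ to the solution set of the convex problem.*

*Proof.* See Section 3.5. ∎

For a general model, consider the origin, the points of $\overline B$ with $0\in\partial\mathcal L(x)$, and the points with $\|x\|=r_*$ and $g(x)=0$. The loss takes finitely many values on these points (Lemma 3.1). Let $\ell_*$ be the smallest positive one.

**Theorem 2.4 (Arbitrary networks).** *For every $0<\ell<\ell_*$ and $d_0>0$ there is $\eta_0>0$ such that the following holds for $\eta\le\eta_0$. Suppose that a solution satisfies $\mathcal L(x(t_0))\le\ell$ and $0<r(t_0)\le r_*-d_0$ at some time $t_0\ge1$.*

1. *From time $t_0$ on, the solution is exact, and $r_*-r(t)\ge d_0t^{-C\eta}$.*
2. *If $f$ is $C^1$ and $\sqrt{\mathcal L(x)}\ge\nu(r_*-\|x\|)$ on $B$ for a fixed $\nu>0$, then $\mathcal L(x(t))=O(t^{-\nu^2\eta})$.*

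*Proof.* See Section 3.2. ∎

Now consider $\eta_r=\eta t^{-p}$ with $p\neq1$. If $p>1$, the magnitude moves by $O(\eta)$ in total, so a given $x_0\in B$ does not lead to interpolation when $\eta$ is small. If $p<1$, the flow can interpolate and still miss the minimum norm by a fixed amount.

**Theorem 2.5 (Other power laws fail).** *Let $0\le p<1$ and $\eta_r=\eta t^{-p}$. For $W\in\mathbb R^{3\times3}$ and $X=WW^\top$, let*
$$f(W)=(X_{11}+\alpha X_{33},\ X_{12}+\alpha X_{33}),\qquad b=(1,1).$$
*There are $\alpha>1/2$ and a nonempty open set $O\subset B$, both independent of $\eta$, with the following property. The minimum nuclear norm of an interpolating $X$ is $1/\alpha<2$. Yet for all small $\eta$ and every initialization in $O$, we have $\mathcal L\to0$ and*
$$\liminf_{t\to\infty}\|X(t)\|_*\ge2-C\exp\big(-c\,\eta^{-1/(1-p)}\big).$$

*Proof.* See Section 3.6. ∎

We add some comments on scope.

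- **Role of $\eta$.** In Theorem 2.2, $\eta$ controls only the probability of failure. On the event of success the limiting error is zero at fixed $\eta$. The schedule does not use the value of $r_*$.
- **Range of initialization.** The initial norm may be any fixed fraction of $r_*$. Some restriction is needed, because interpolants of larger norm are equilibria.
- **The landscape assumption.** Suppose that $\mathcal L$ has a strict local minimizer on $\overline B$ with positive loss. Since the loss decreases along the flow, no solution starting near that point is exact. Benignness is a second-order condition that rules this out.
- **Models covered.** Theorem 2.3 includes matrix completion with any observation pattern and two-layer networks with quadratic activation. Blocks with $n_j'=1$ give the group lasso norm, and scalar blocks give $\ell_1$-minimization with signs. When nuclear norm minimization has a unique solution, WN converges to it, and so inherits the recovery guarantees of the convex problem.
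- **The price.** Convergence is slow, by Theorem 2.4, and the threshold on $\eta$ depends on $f$ and $b$ in a way that we do not make explicit. The rate in Theorem 2.4(2) applies to Theorem 2.3(1). Indeed, adding $\mathcal A^\dagger(b-\mathcal A(X))$ to $X$ gives a feasible point, so $r_*^2-\|x\|^2\le C\sqrt{\mathcal L(x)}$.

## 3 Proofs

The argument for Theorem 2.2 has three parts.

1. Once the loss is below $\ell_*$ inside $B$, the magnitude cannot overshoot $r_*$ (Theorem 2.4).
2. While $r$ changes little, the trajectory has bounded length, however long this takes (Lemma 3.4). It is therefore almost at rest on most time intervals $[K^i,K^{i+1}]$.
3. Up to time $T$, the flow contracts volume by a factor of at most $e^{CT}$. Resting near a saddle throughout $[T,KT]$ is therefore unlikely (Lemma 3.5). The trajectory rests near second-order points instead, where $r$ increases.

The harmonic rate is what makes $r$ move by only $O(\eta)$ on every interval $[T,KT]$ while leaving its total movement unrestricted.

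### 3.1 Basic properties

We say *definable* for globally subanalytic. We use the following standard facts; see [20] for (T1)–(T3) and [6, Theorem 5.8] for (T4).

- **(T1)** Definability is preserved by first-order formulas. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable families of nonempty sets have definable selections. Finitely many definable functions are $C^1$ and of constant sign on the cells of a suitable finite cylindrical $C^1$ decomposition.
- **(T2)** The curves of a definable family with values in a fixed bounded set have uniformly bounded length, because each coordinate has a bounded number of monotone pieces.
- **(T3)** A definable function $h(s)$ has a convergent Puiseux expansion at $0^+$, and likewise at $\infty$. Hence it either vanishes there or is asymptotic to a multiple of a power. Near $0^+$ we have $|h'|\le C|h|/s$, and $sh'\to0$ if $h$ is bounded.
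- **(T4)** Along an absolutely continuous curve, at almost every time, $\partial_t\mathcal L(x)=\langle v,\dot x\rangle$ for all $v\in\partial\mathcal L(x)$.

By (T4), solutions of (1.1) satisfy
$$-\partial_t\mathcal L=\|\dot u\|^2+\eta_r\langle v,u\rangle^2=\|\dot u\|^2+\dot r^2/\eta_r .\tag{3.1}$$
Here $\|\dot u\|\ge g$, with equality if $f$ is $C^1$.

**Lemma 3.1 (Critical values).** *The loss takes finitely many values on the points used to define $\ell_*$. If a solution eventually stays in some $\Omega_a$, then its limiting loss is the loss at a point of $\Omega_a$ with $0\in\partial\mathcal L$.*

*Proof.* If there were infinitely many values, (T1) would give a $C^1$ curve with $\mathcal L(x(s))=s$, consisting either of critical points or of zeros of $g$ on the sphere of radius $r_*$. In both cases (T4) gives $1=0$.

For the second claim, (3.1) gives $\int^\infty\min(\eta/t,a^2)\|v\|^2\,dt<\infty$. So $v\to0$ along a sequence of times tending to infinity, and $\partial\mathcal L$ has closed graph. ∎

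### 3.2 The magnitude does not overshoot

*Proof of Theorem 2.4.* Put $\varepsilon=\sqrt{\mathcal L}$ and $d=r_*-\|x\|$. Let $G$ be a Lipschitz constant of $\varepsilon$ near $\overline B$, so that $\|v\|\le2G\varepsilon$ for $v\in\partial\mathcal L$. Since $\ell<\mathcal L(0)$, the set $\{\mathcal L\le\ell\}$ avoids a neighborhood of the origin. Define
$$\Sigma_A=\{x\in\overline B:\ 0<\mathcal L\le\ell,\ \varepsilon\ge Ad\}.$$

We first show that $\varepsilon$ is bounded away from zero on the zeros of $g$ in $\Sigma_{2G}$. Otherwise there is a definable curve $x(s)$ of such zeros with $\varepsilon(x(s))=s$ for small $s>0$. At each of its points some subgradient is radial, so (T4) gives $2s\le2Gs|d'(s)|$. As $d$ is monotone and tends to $0$ with $s$, we obtain $d\ge s/G$. This contradicts $s\ge2Gd$.

It follows that $g>0$ on $\Sigma_A$ for large $A$. Indeed, zeros in $\Sigma_A$ with $A\to\infty$ would accumulate at a point with $\|x\|=r_*$, $g=0$ and $0<\mathcal L\le\ell<\ell_*$. Fix such an $A$ with $A>\sqrt\ell/d_0$. The minimum of $g$ on the compact set $\Sigma_A\cap\{\varepsilon\ge s\}$ is positive and definable in $s$. By (T3), there is $k\ge1$ with
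$$g\ge c\,\varepsilon^k\quad\text{on }\Sigma_A .$$

At time $t_0$ we have $\varepsilon<Ad$. Let $t_1\le\infty$ be the first later time at which $\varepsilon=2Ad$. Until then $|\dot d|\le4GA\eta\,d/t$, so
$$d(t)\ge d_0\,t^{-4GA\eta}.\tag{3.2}$$
At almost every $t<t_1$ with $\varepsilon\ge Ad$, (3.1) and (3.2) give
$$\partial_t\log\frac\varepsilon d\le-\frac{c^2}{2}(Ad_0)^{2k-2}\,t^{-8(k-1)GA\eta}+\frac{4GA\eta}{t}.$$
For small $\eta$ this is negative for all $t\ge1$. Thus $\varepsilon/d$ cannot rise from $A$ to $2A$, so $t_1=\infty$ and the solution stays in $B$. Its limiting loss is less than $\ell_*$, hence zero by Lemma 3.1. Every accumulation point is therefore an interpolant in $\overline B$, and lies in $\mathcal X_*$. This proves part 1.

For part 2, consider the points of $\overline B$ with $\varepsilon>0$ and $|\partial_rF|\le\nu\varepsilon$. A curve of zeros of $g$ in this set with $\varepsilon=s$ would satisfy $2s\le\nu s|d'|$. Then $d\ge2s/\nu$, contrary to the hypothesis. So $g\ge\varepsilon^{k'}$ on this set, for some $k'$ and all small $\varepsilon$. For large $t$, (3.1) now gives
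$$-\partial_t\mathcal L\ge\min(\mathcal L^{k'},\nu^2\eta\mathcal L/t).$$
By (3.2) and $\varepsilon\ge\nu d$, the second term is eventually the smaller one if $\eta$ is small. Integrating gives the rate. ∎

### 3.3 A uniform length bound

In this subsection and the next, $f$ is $C^2$. We use the convention $\inf\emptyset=\infty$.

**Lemma 3.2 (Talweg estimate).** *Let $(H_\omega)$ be a definable family of $C^1$ functions on $\mathbb S$, or on the product of a fixed bounded open interval with $\mathbb S$. Put $m_\omega(s)=\inf\{\|\nabla H_\omega\|:H_\omega=s\}$. Then $\sup_\omega\int_{\mathbb R}ds/m_\omega(s)<\infty$.*

*Proof.* See Appendix A. ∎

In particular, $m(r,s)=\inf\{g(ru):F(r,u)=s\}$ satisfies
$$\int_{\mathbb R}\frac{ds}{m(r,s)}\le V_0\qquad(0<r\le r_*)\tag{3.3}$$
for a constant $V_0$.

**Lemma 3.3 (Radial derivative).** *Let $I$ be a bounded open interval and let $H$ be a definable $C^1$ function on $I\times\mathbb S$. There is a finite set $\mathcal E\subset\overline I$, containing the endpoints, such that*
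$$\operatorname{dist}(r,\mathcal E)\,|\partial_rH|\le C\big(\|\nabla_uH\|+|H|\big).$$

*Proof.* See Appendix A. ∎

**Lemma 3.4 (Bounded length).** *There are a finite set $\mathcal E\subset[0,r_*]$ containing $0$ and $r_*$, and a constant $V$, with the following property. Write $D(r)=\operatorname{dist}(r,\mathcal E)$. If a solution satisfies $r(t_0)\in(0,r_*)\setminus\mathcal E$ and*
$$4T\int_{t_0}^{t_0+T}\dot r^2\,dt\le D(r(t_0))^2,\tag{3.4}$$
*then $\int_{t_0}^{t_0+T}\|\dot x\|\,dt\le V$.*

*Proof.* Decompose $(0,r_*)\times\mathbb R$ so that on each open cell, $m$ is either identically infinite, or finite and monotone in $s$. Outside a finite set $\mathcal E$ of radii, the cells are separated by the graphs of finitely many definable $C^1$ functions $\phi_j(r)$. Put $H_j=F-\phi_j(r)$.

Suppose that $(r,s)$ lies in an open cell, where $s=F(r,u)$. By monotonicity, $m(r,\cdot)\le g(ru)$ between $s$ and one of the adjacent values $\phi_j(r)$. Hence (3.3) gives
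$$\min_j|H_j|\le V_0\,g.\tag{3.5}$$
This is trivially true on the graphs as well. By Lemma 3.3 we may enlarge $\mathcal E$ so that
$$D(r)|\partial_rH_j|\le C(g+|H_j|)\quad\text{for all }j.\tag{3.6}$$

Let $\bar r=r(t_0)$, $\bar D=D(\bar r)$ and $\zeta=|\dot r|/\bar D$. By (3.4) and Cauchy–Schwarz, $T\int\zeta^2\le1/4$ and $\int\zeta\le1/2$. In particular $|r-\bar r|\le\bar D/2$ throughout the time interval.

The functions $(\sigma,u)\mapsto H_j(\bar r+\sigma\bar D,u)$ on $(-\frac34,\frac34)\times\mathbb S$ form a definable family indexed by $\bar r$. Let $m_j$ be the associated functions of Lemma 3.2. Then $\int ds/m_j\le C$ uniformly in $\bar r$, and (3.6) gives $m_j(H_j)\le C(g+|H_j|)$ along the solution. Define
$$w_j(s)=\frac1{m_j(s)+|s|+1/T}.$$
These weights satisfy $w_j\le T$, $|s|w_j(s)\le1$ and $\int w_j\le C$. For an index attaining the minimum in (3.5), we also have $w_j(H_j)\ge1/(Cg+1/T)$.

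By (3.6) and Young's inequality,
$$\dot H_j=-g^2+\partial_rH_j\,\dot r\le-\tfrac12g^2+C\zeta^2+C|H_j|\zeta .$$
Multiply by $w_j(H_j)$ and integrate. Since $|\int w_j(H_j)\dot H_j\,dt|\le\int w_j\,ds$, we obtain
$$\tfrac12\int w_j(H_j)\,g^2\,dt\le C+CT\!\int\zeta^2\,dt+C\!\int\zeta\,dt\le C.$$
Summing over $j$ gives $\int g^2/(Cg+1/T)\,dt\le C$. This bounds the integral of $g$ over the times with $g\ge1/T$, and the remaining times contribute at most $1$. Finally, $\|\dot x\|\le|\dot r|+r_*g$. ∎

### 3.4 Reaching small loss

Given $K\ge2$ and $\delta>0$, we call $[K^i,K^{i+1}]$ the $i$-th *block*. A block is *quiet* if $x$ travels a length of at most $\delta$ during it. Fix $a>0$, and let $Z$ be the compact set of second-order points in $\Omega_a$.

**Lemma 3.5 (Quiet blocks avoid saddles).** *For every $\gamma>0$ there are $K\ge2$ and $\delta\in(0,\gamma]$ such that the following holds for all small $\eta$, uniformly in $i\ge0$. The set of $x_0$ for which $x$ stays in $\Omega_a$ up to time $K^i$, the $i$-th block is quiet, and $\operatorname{dist}(x(K^i),Z)\ge\gamma$ has measure at most $Ce^{-K^i}$.*

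*Proof.* Write (1.1) as $\dot x=\xi_0(x)+\frac\eta t\xi_1(x)$, where
$$\xi_0=-r^2(I-uu^\top)\nabla\mathcal L,\qquad \xi_1=-uu^\top\nabla\mathcal L .$$
Both fields are $C^1$ away from the origin. We claim that each $y\in\Omega_a\setminus Z$ is the center of a ball with the following property for small $\eta$. The positions $x(T)$ of solutions that stay in the ball during $[T,T+\tau]$ form a set of measure at most $Ce^{-c\tau}$, uniformly in $T\ge1$.

If $\xi_0(y)\ne0$, all solutions leave a small ball within a bounded time, and the claim follows.

Otherwise let $\Xi$ be the Jacobian of $\xi_0$ at $y=ru$. Its range lies in $y^\perp$, because $\langle\xi_0(x),x\rangle\equiv0$. On $y^\perp$ it is the symmetric operator $-r^2(I-uu^\top)(\nabla^2\mathcal L+\mu I)$. So its spectrum is real, and contains a positive eigenvalue because $y\notin Z$.

Split $\mathbb R^N=\mathcal V_+\oplus\mathcal V_-$ according to the positive and the nonpositive eigenvalues. Choose $\theta>0$ and an inner product, with norm $|\cdot|$, in which these spaces are orthogonal and
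$$\langle\Xi\Delta,\Delta\rangle\ge5\theta|\Delta|^2\ \text{ on }\mathcal V_+,\qquad \langle\Xi\Delta,\Delta\rangle\le\theta|\Delta|^2\ \text{ on }\mathcal V_- .$$
Take the ball and $\eta$ so small that $\xi_0+\frac\eta t\xi_1-\Xi$ is $\theta/2$-Lipschitz on the ball.

Let $\Delta=\Delta_++\Delta_-$ be the difference of two solutions in the ball, and put $q=|\Delta_+|^2-|\Delta_-|^2$. While $q\ge0$ we have $|\Delta|\le2|\Delta_+|$, and therefore $\dot q\ge4\theta|\Delta_+|^2\ge4\theta q$. If $\Delta_-(T)=0$, boundedness of $q$ forces $|\Delta_+(T)|\le Ce^{-2\theta\tau}$. Fubini's theorem now proves the claim.

Cover $\Omega_a\cap\{\operatorname{dist}(\cdot,Z)\ge\gamma\}$ by finitely many of these balls. Choose $\delta\le\gamma$ so that the closed $\delta$-ball around each point of this set lies in one of them. With $T=K^i$, the positions $x(T)$ in the statement then have measure at most $Ce^{-c(K-1)T}$.

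The divergence of the vector field on $\Omega_a$ is bounded by a constant $C_0$. By Liouville's formula, the corresponding initial points have measure at most $Ce^{C_0T-c(K-1)T}$. Take $K$ with $c(K-1)\ge C_0+1$. ∎

Lemma 3.4 supplies quiet blocks at radii away from $\mathcal E$. The next two lemmas handle a magnitude that converges to a point of $\mathcal E$.

**Lemma 3.6 (Steep radial slope).** *Let $\bar r\in[a,r_*]$, $\bar\ell\in\mathbb R$ and $A>0$, and put $E=\mathcal L-\bar\ell$. There is $c>0$ such that $(\partial_rF)^2/E\to\infty$ as $E\to0$, uniformly on*
$$\{x\in\Omega_a:\ E>0,\ g\le AE,\ |r-\bar r|\le c\sqrt E\}.$$

*Proof.* See Appendix A. ∎

**Lemma 3.7 (Quiet blocks recur).** *Fix $K$ and $\delta$. For all small $\eta$, every solution that stays in $\Omega_a$ has infinitely many quiet blocks.*

*Proof.* Suppose that a solution has only finitely many. Let $\bar\ell$ be its limiting loss and $E(t)=\mathcal L(x(t))-\bar\ell$. By (3.1),
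$$\int_T^\infty\|\dot x\|^2\,dt\le(1+r_*^2)E(T),\qquad \int_T^\infty\dot r^2\,dt\le\frac{\eta E(T)}T .\tag{3.7}$$
If a block $[T,KT]$ is not quiet, Cauchy–Schwarz gives $\delta^2\le(1+r_*^2)KT\,E(T)$. Since $E$ is nonincreasing, for all large $t$ we have
$$E(t)\ge c_0/t,\qquad c_0=\frac{\delta^2}{(1+r_*^2)K^2}.\tag{3.8}$$

Fix an integer $n>V/\delta$ and put $\Lambda=K^{n+1}$. Each interval $[t,\Lambda t]$ contains $n$ blocks, so for large $t$ the length traveled in it exceeds $V$. By Lemma 3.4 and (3.7),
$$D(r(t))^2\le4\Lambda\eta\,E(t)\quad\text{for all large }t .$$
Thus $r(t)$ converges to some $\bar r\in\mathcal E$, and eventually $|r-\bar r|\le2\sqrt{\Lambda\eta E}$.

By Lemma 3.1, the pair $(\bar r,\bar\ell)$ belongs to a finite set that does not depend on $\eta$. Apply Lemma 3.6 to each such pair with $A=\sqrt{2/c_0}$, and take $\eta$ so small that $2\sqrt{\Lambda\eta}\le c$ for all of them.

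At each large time there are now two possibilities. Either $g>AE$, and then $g^2\ge2E/t$ by (3.8). Or $g\le AE$, and then $\eta(\partial_rF)^2\ge2E$ by Lemma 3.6. In both cases (3.1) gives $\dot E\le-2E/t$. Hence $E=O(t^{-2})$, contradicting (3.8). ∎

*Proof of Theorem 2.2.* Let $\epsilon>0$. Choose $a<r_*/3$ so that the points of $B$ outside $\{2a\le\|x\|\le r_*-a\}$ have measure at most $\epsilon$, and discard these initializations. Put $\ell=\ell_*/2$ and $\Gamma=\max_{\overline B}\|\nabla\mathcal L\|$.

By benignness, $\mathcal L$ vanishes on $Z\cap\{\|x\|=r_*\}$, and $\partial_rF<0$ on the rest of $Z$. Choose $r_-\in(a,2a)$ and $r_+\in(r_*-a,r_*)$, both outside $\mathcal E$, such that $\mathcal L<\ell$ on $Z\cap\{\|x\|=r_+\}$.

By compactness there are $\beta>0$ and $0<\gamma<\frac12\min(r_--a,\ r_*-r_+)$ such that every $x\in\Omega_a$ with $\operatorname{dist}(x,Z)\le2\gamma$ satisfies
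$$\partial_rF\le-\beta\ \text{ if }r\le r_++\gamma,\qquad \mathcal L\le\ell\ \text{ if }|r-r_+|\le\gamma.\tag{3.9}$$

Take $K$ and $\delta$ from Lemma 3.5, and choose $i_0$ with $\sum_{i\ge i_0}Ce^{-K^i}\le\epsilon$. We discard a further set of initializations of measure at most $\epsilon$, which may depend on $\eta$. For the remaining ones, (3.9) holds throughout every quiet block of index at least $i_0$, as long as the solution has not left $\Omega_a$.

Finally, choose an integer $n$ with
$$\beta(n-V/\delta)>\Gamma(V/\delta+i_0+1),$$
and put $\Lambda=K^{n+i_0+1}$. None of these constants depends on $\eta$, which we now take small.

*Step 1: visits to $r_\pm$.* Suppose that $r(t_0)=r_\pm$ and that the solution has stayed in $\Omega_a$ so far. Since $|\dot r|\le\Gamma\eta/t$, we have $|r-r_\pm|<\gamma$ on $[t_0,\Lambda t_0]$. Moreover,
$$4\Lambda t_0\int_{t_0}^{\Lambda t_0}\dot r^2\,dt\le4\Lambda\Gamma^2\eta^2\le D(r_\pm)^2 .$$
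By Lemma 3.4, the length traveled in this interval is at most $V$. The interval contains $n$ blocks of index at least $i_0$, so at least $n-V/\delta>0$ of them are quiet.

*Step 2: the magnitude does not collapse.* On these quiet blocks $\dot r\ge\beta\eta/t$, and elsewhere $\dot r\ge-\Gamma\eta/t$. The choice of $n$ therefore gives $r(\Lambda t_0)>r(t_0)$.

Suppose that $r$ reaches $r_--\gamma$, for the first time at $t_1$, before it reaches $r_+$. Let $t_0<t_1$ be its last visit to $r_-$. Step 1 gives $\Lambda t_0<t_1$, and then $r(\Lambda t_0)>r_-$ contradicts the choice of $t_0$. So the solution stays in $\Omega_a$ until $r$ reaches $r_+$.

*Step 3: the magnitude reaches $r_+$.* If it does not, Lemma 3.7 gives infinitely many quiet blocks. By (3.1) and (3.9), each one of index at least $i_0$ lowers the loss by at least $\beta^2\eta\log K$. This is impossible.

*Step 4: conclusion.* Apply Step 1 at the first visit to $r_+$. By (3.9), the solution arrives, without leaving $B$, at a point with $\mathcal L\le\ell$ and $r\le r_*-\gamma$. It is exact by Theorem 2.4.

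Thus, for all small $\eta$, the initializations that fail have measure at most $2\epsilon$. ∎

### 3.5 Matrix factorization

*Proof of Theorem 2.3.* Consider a second-order point of norm $r\le r_*$, with multiplier $\mu$ and residual $e=b-f(x)\ne0$. Put $S=\mathcal A^*e$. Benignness follows once we show that
$$\|e\|^2\le\tfrac\mu2(r_*^2-r^2).\tag{3.10}$$

*Case 1.* For the given widths, $\|X_j\|_*=\min_{P_jQ_j^\top=X_j}\frac12(\|P_j\|^2+\|Q_j\|^2)$. So the optimal value is $r_*^2/2$, and points of $\mathcal X_*$ have optimal products.

Fix a block and drop its index. Condition (2.1) gives $SQ=\mu P$ and $S^\top P=\mu Q$. It also gives, for all $(\Delta_P,\Delta_Q)\perp(P,Q)$,
$$\|\mathcal A(\Delta_PQ^\top+P\Delta_Q^\top)\|^2-2\langle S,\Delta_P\Delta_Q^\top\rangle+\mu(\|\Delta_P\|^2+\|\Delta_Q\|^2)\ge0.\tag{3.11}$$
We claim that $\|S\|_{\rm op}\le\mu$. Let $p,q$ be top left and right singular vectors of $S$. By symmetry we may assume $n'\le n$, so that $n'\le k$.

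Suppose first that $\mu\ne0$. Then $P^\top P=P^\top SQ/\mu=Q^\top Q$.

- If $Qz=0$ for a unit vector $z$, then $Pz=0$ too. The direction $(pz^\top,qz^\top)$ in (3.11) gives the claim.
- Otherwise $Q$ is square and invertible, and $S^\top SQ=\mu^2Q$ gives $\|S\|_{\rm op}=|\mu|$. The direction $(P,-Q)$ gives $4\mu\|P\|^2\ge0$, so $\mu>0$.

Suppose next that $\mu=0$ and $S\ne0$. Then $P^\top p=0$. Since $SQ=0$, the rank of $Q$ is less than $k$, so $Qz=0$ for a unit vector $z$. For the direction $(s\,pz^\top,qz^\top)$, the left side of (3.11) equals $\|\mathcal A(Pzq^\top)\|^2-2s\|S\|_{\rm op}$. This is negative for large $s$, a contradiction. The claim follows.

The first-order conditions give $\sum_j\langle S_j,P_jQ_j^\top\rangle=\mu r^2/2$. For an optimal $(X_j^*)$, the claim gives $\sum_j\langle S_j,X_j^*\rangle\le\mu r_*^2/2$. The difference of these two sums is $\|e\|^2$, which proves (3.10).

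*Case 2.* Some minimizer $X^*$ has a rank $\rho$ with $\rho(\rho+1)/2\le M$ [17]. Under either width assumption, it follows that $r_*^2=\operatorname{tr}X^*$ and that points of $\mathcal X_*$ have optimal products.

The first-order condition is $2SW=\mu W$. If $Wz=0$ for a unit vector $z$, the directions $\Delta=qz^\top$ in (2.1), with $q$ arbitrary, give $2S\preceq\mu I$. If $W$ is injective and $k=n$, then $2S=\mu I$.

If $W$ is injective and $k<n$, then $S$ has an eigenvalue of multiplicity at least $k$. Such symmetric matrices form a semialgebraic cone of codimension $k(k+1)/2-1>M-1$. For each unit vector $e$, the map $\mathcal A\mapsto\mathcal A^*e$ is linear and surjective. So the set of pairs $(\mathcal A,e)$ with $\|e\|=1$ and $\mathcal A^*e$ in this cone has smaller dimension than the space of maps $\mathcal A$. This situation therefore occurs only for a null set of $\mathcal A$.

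Hence $2S\preceq\mu I$, and $\|e\|^2=\langle S,X^*-WW^\top\rangle$ gives (3.10).

In both cases, the convergence statement follows from Theorem 2.2. ∎

### 3.6 Failure of other power laws

The idea is that $X_{33}$ is driven down exponentially while the magnitude grows, and the flow interpolates before this entry can recover.

*Proof of Theorem 2.5.* Let $\alpha\in[\frac12,1]$ and $e=b-f(W)$. Since $X\succeq0$,
$$r^2=\operatorname{tr}X\ge2X_{12}+X_{33}=2-2e_2-(2\alpha-1)X_{33}.\tag{3.12}$$
An interpolant has $X_{33}\le1/\alpha$. So the minimum trace is $1/\alpha$, attained at $\operatorname{diag}(0,0,1/\alpha)$.

We have $\nabla\mathcal L=-2SW$, where $S$ is block diagonal with blocks
$$S'=\begin{pmatrix}e_1&e_2/2\\e_2/2&0\end{pmatrix},\qquad S_{33}=\alpha(e_1+e_2).$$
Put $\lambda=\langle S,X\rangle/r^2$ and $z=X_{33}/r^2$. Then (1.1) gives
$$\dot z=\psi z,\qquad\psi=4r^2(S_{33}-\lambda).$$

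*Step 1: the loss converges.* Let $R$ be the compact set of pairs $(\alpha,W)$ with $1\le r^2\le3$, $\|e\|\le\epsilon_0$ and $z\le\epsilon_0$, where $\epsilon_0$ is small. On $R$, the vector $(X_{11},X_{12})$ is close to $(1,1)$, and $S'(1,1)^\top=(e_1+e_2/2,\ e_2/2)^\top$. The first column of $SX=(SW)W^\top$ therefore has norm at least $c\|e\|$. Hence, with absolute constants,
$$c\|e\|\le\|\nabla\mathcal L\|\le C\|e\|,\qquad|\psi|\le C\|e\|.$$

Let $\tau(t)=\int_1^t\eta_r$. While the solution is in $R$, (3.1) gives $\partial_t\mathcal L\le-\eta_r\|\nabla\mathcal L\|^2$, so
$$\|e(t)\|\le\epsilon_0\exp(-c\tau(t)),\qquad\int|\dot r|\,dt\le C\epsilon_0.\tag{3.13}$$
Fix $\epsilon_0<\frac12$ so small that a solution starting in $R$ with $\frac32\le r^2\le2$ stays in $R$ as long as $z\le\epsilon_0$.

*Step 2: critical points on spheres.* Consider a point of $R$ with $\alpha=\frac12$, $z=0$, $g=0$ and $e\ne0$. Then $SW=\lambda W$, and $S'$ is not a multiple of the identity. So the upper block of $X$ is $X_{11}(1,s)^\top(1,s)$ with $s>0$, where $(1,s)$ is an eigenvector of $S'$ for $\lambda$. This gives $e_1=\lambda(1-s^2)$ and $e_2=2\lambda s$. Using $X_{11}=1-e_1$ and $sX_{11}=1-e_2$, we find
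$$\lambda=\frac{1-s}{s(1+s^2)},\qquad r^2=2+s-\frac1s,\qquad\psi=-2r^2\lambda(1-s)^2 .$$
Here $s\neq1$ because $e\neq0$. Thus $r^2\le2$ implies both $r^2<2$ and $\psi<0$.

By compactness, for each $\epsilon>0$ there is $\kappa(\epsilon)>0$ with the following property. At all points of $R$ with $\|e\|\ge\epsilon$ and $\max(\alpha-\frac12,\ z,\ r^2-2)\le\kappa(\epsilon)$,
$$\psi\le-\kappa(\epsilon)+g^2/\kappa(\epsilon),\qquad\text{and}\qquad g\ge\kappa(\epsilon)\ \text{ if }r^2\ge2.\tag{3.14}$$

*Step 3: choice of constants.* Let $T=\eta^{-1/(1-p)}$, so that $\tau(sT)=(s^{1-p}-\eta)/(1-p)$. Choose $\sigma>0$, independent of $\eta$, such that $r^2$ changes by at most $\epsilon_0/4$ during $[1,\sigma T]$ while the solution is in $R$. Put $\kappa_1=\kappa(\epsilon_0/8)$.

By the substitution $t=sT$ and dominated convergence, there is $\epsilon_2\in(0,\epsilon_0/8)$, independent of $\eta$, such that
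$$C\int_1^\infty\min\big(\epsilon_2,\exp(-c\tau(t))\big)\,dt\le\kappa_1\sigma T/2,\tag{3.15}$$
with the constants of Step 1. Set
$$\kappa_2=\min(\kappa_1,\kappa(\epsilon_2),\epsilon_0/24),\qquad\alpha=\tfrac12+\kappa_2,\qquad C_1=\kappa_1+1/\kappa_2,$$
$$O=\{W:\ \|e\|<\epsilon_0,\ \ \tfrac32<r^2<2-\tfrac34\epsilon_0,\ \ z<\kappa_2\exp(-C_1)\}.$$
We have $O\subset B$, since $1/\alpha\ge2-\epsilon_0/6$. The set $O$ is nonempty: take $z=0$ and all entries of the upper block of $X$ equal to $1-\epsilon_0/2$.

*Step 4: the trajectory.* Start in $O$, and consider times up to which $z\le\kappa_2$. By (3.1), $\int g^2\le1$.

- On $[1,\sigma T]$ we have $r^2\le2-\epsilon_0/2$, so $\|e\|\ge\epsilon_0/8$ by (3.12). Hence $\psi\le-\kappa_1+g^2/\kappa_2$.
- While $\|e\|\ge\epsilon_2$, the quantity $r^2$ cannot rise from $2$ to $2+\kappa_2$ if $\eta$ is small. This would take time at least $c/\eta$, during which $g\ge\kappa_2$. Hence (3.14) applies and $\psi\le g^2/\kappa_2$.
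- Once $\|e\|\le\epsilon_2$, the remaining integral of $|\psi|$ is at most $\kappa_1\sigma T/2$, by (3.13) and (3.15).

Together these give $z(t)\le z(1)\exp(C_1)<\kappa_2$, so the estimates hold for all time. They also give $z(t)\le\kappa_2\exp(-\kappa_1\sigma T/2)$ for $t\ge\sigma T$. Now (3.13) shows that $e\to0$, and (3.12) gives the stated lower bound. ∎

## 4 Summary and Discussion

With a harmonic learning rate for the magnitude, the implicit bias of weight normalization can be read off from the loss landscape on spheres. When that landscape is benign, the flow selects global minimum norm interpolants exactly, from initializations of order one. For matrix factorization this gives nuclear norm minimization for all measurements, which neither small initialization nor a constant learning rate ratio achieves.

Our arguments leave the following questions open.

1. How large may $\eta$ be for structured problems, such as matrix sensing under RIP?
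2. Does $x(t)$ always converge to a single point of $\mathcal X_*$?
3. Do the results hold in discrete time, or with a separate magnitude for each neuron?
4. Is there a global version of Theorem 2.4 for ReLU networks? The volume argument of Lemma 3.5 does not apply, since nonsmooth flows can merge trajectories.

## A Appendix

*Proof of Lemma 3.2.* For $\kappa>0$ and $s$ in the range of $H_\omega$, select definably a point $y=y_{\omega,\kappa}(s)$ with $H_\omega(y)=s$ and $\|\nabla H_\omega(y)\|\le m_\omega(s)+\kappa$. Differentiating in $s$ gives $1\le(m_\omega(s)+\kappa)\|y'(s)\|$ for all but finitely many $s$. By (T2), $\int ds/(m_\omega+\kappa)\le C$ uniformly in $\omega$ and $\kappa$. Let $\kappa\to0$ and use monotone convergence. ∎

*Proof of Lemma 3.3.* Let $k_*(r)\in[0,\infty]$ be the infimum of all $k>0$ such that $|\partial_rH|\le k(\|\nabla_uH\|+|H|)$ on $\{r\}\times\mathbb S$. This function is definable.

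Suppose that $k_*=\infty$ on an interval. For $r$ in that interval and $k>0$, select definably a point $u(r,k)$ at which the inequality fails, and put $h(r,k)=H(r,u(r,k))$. By cell decomposition there is a strip $[r_1,r_2]\times(k_0,\infty)$, with $r_1<r_2$, on which $u$ is $C^1$ and both $h$ and $\|\partial_ru\|-k$ have constant sign. By (T2), the latter sign is negative. Hence
$$|\partial_rh|\ge|\partial_rH|-k\|\nabla_uH\|>k|h|.$$
So $h\ne0$ on the strip, and
$$\left|\log\frac{h(r_2,k)}{h(r_1,k)}\right|\ge k(r_2-r_1).$$
As $k\to\infty$, this contradicts (T3). Therefore $k_*$ is finite and continuous outside a finite set $\mathcal E$, to which we add the endpoints of $I$.

It remains to bound $k_*D$, where $D=\operatorname{dist}(\cdot,\mathcal E)$. If this product is unbounded, it tends to infinity as $r$ approaches some point of $\mathcal E$ from one side. There, select definably $u(r)$ with
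$$|\partial_rH|>\tfrac12k_*(r)\big(\|\nabla_uH\|+|H|\big),$$
and put $h(r)=H(r,u(r))$. By (T3), $|h'|\le C|h|/D$ and $\|u'\|\le C/D$. Thus
$$|\partial_rH|\le|h'|+\|\nabla_uH\|\,\|u'\|\le\frac CD\big(|H|+\|\nabla_uH\|\big),$$
which is a contradiction. ∎

*Proof of Lemma 3.6.* Let $Y_r=\{s>0:m(r,\bar\ell+s)\le As\}$. By (3.3), $\int_{Y_r}ds/s\le AV_0$. So the endpoints of every interval in $Y_r$ are positive and have ratio at most $e^{AV_0}$. In particular, $Y_{\bar r}$ is bounded away from zero.

By cell decomposition, on each side of $\bar r$ and close to it there are finitely many positive definable functions $\chi_j$ with
$$Y_r\subset\bigcup_j\big[e^{-AV_0}\chi_j(r),\ \chi_j(r)\big].$$
Each ratio $|r-\bar r|/\sqrt{\chi_j(r)}$ has a one-sided limit in $[0,\infty]$ at $\bar r$. Choose $c>0$ smaller than all the nonzero limits.

Consider points of the set in the statement with $E\to0$. They satisfy $E\in Y_r$ and $r\to\bar r$, so eventually $r\ne\bar r$. If $E$ lies in the $j$-th interval, then $|r-\bar r|\le c\sqrt{\chi_j(r)}$. Eventually this is possible only for indices whose limit is zero. Hence $|r-\bar r|=o(\sqrt E)$ on this set.

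If the conclusion fails, (T1) gives a definable curve $(r(s),u(s))$ in the set, with $E=s$ and $|\partial_rF|\le C\sqrt s$ for all small $s>0$. By (T3), $r'=o(s^{-1/2})$ and $\|u'\|=o(1/s)$. Differentiating $E=s$ and using $g\le As$, we obtain
$$1=\partial_rF\,r'+\langle\nabla_uF,u'\rangle=o(1),$$
a contradiction. ∎
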